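\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{float}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\MisErr}{\mathsf{MisErr}}
\newcommand{\AbsErr}{\mathsf{AbsErr}}

\title{A Short Proof of the Tight Mistake--Abstention Tradeoff\\ under Adversarial Injections}
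\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sequential prediction when an oblivious adversary inserts correctly labeled instances into an i.i.d.\ stream from an unknown distribution, and abstaining is free on the inserted instances. \citet{blanchard2026tight} determined the tradeoff between mistakes and clean abstentions for classes of VC dimension $d$; its balanced rate over $T$ rounds is $\Theta(\sqrt{dT})$. We give a short proof of their theorem, with explicit constants and no logarithmic loss. The learner takes a weighted plurality vote among shattered subsets of its history. Its abstentions are bounded using one fact about convex functions: when a random set is drawn with product weights from an exchangeable family, a heavier index is at least as likely to be included as a lighter one. We also shorten the proofs of the matching lower bound and of the extension to censored feedback, and show that the extension needs only exchangeable clean samples.
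\end{abstract}

\section{Introduction}

In realizable sequential prediction, a learner labels instances one at a time, and the true labels come from an unknown member of a class $\F$. On i.i.d.\ instances the number of mistakes is controlled by the VC dimension $d$ of $\F$ \citep{haussler1994predicting}. On arbitrary instances it is controlled by the Littlestone dimension \citep{littlestone1988learning}, which can be infinite when $d=1$.

\citet{goel2023adversarial} proposed an intermediate model, in which an adversary inserts any number of instances into an i.i.d.\ stream. The learner cannot see which rounds are clean, but it may abstain. It pays for all of its mistakes, counted by $\MisErr$, and for its abstentions on clean rounds, counted by $\AbsErr$.

For an unknown clean distribution and an oblivious adversary, \citet{blanchard2026tight} found the optimal tradeoff between these two costs. Their learner puts weights on past examples. With equal weights, a leave-one-out argument gives the tradeoff up to a factor $\log T$. To remove that factor they let the weights grow with age. This breaks the symmetry on which leave-one-out rests, and the main step of their proof is a quantitative analysis of what happens when examples trade places. We ask:

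\begin{center}
\emph{Can the tight tradeoff be proved by a direct leave-one-out argument?}
\end{center}

\subsection{Main Contributions}

It can. We prove the following results, all for oblivious adversaries.

\begin{itemize}[leftmargin=1.8em]
\item For every $\beta\in(0,1]$, a deterministic learner that knows neither the clean distribution nor $T$ satisfies
\[
 \MisErr\le 5\beta T
 \qquad\text{and}\qquad
 \E[\AbsErr]\le \frac{8d}{\beta}+2d\log\Bigl(1+\frac{\beta T}{d}\Bigr).
\]
The first bound holds on every realizable sequence, and the second needs only exchangeable clean samples (Theorem~\ref{thm:upper}). This is the main upper bound of \citet[Theorem~4.1]{blanchard2026tight} at full strength. The proof also applies to their original algorithm (Remark~\ref{rem:original}).

\item On one fixed class of VC dimension $d$, a learner that guarantees $\E[\AbsErr]\le A$, where $1\le A\le T/4$, can be forced to make $\frac1{64}\min\{dT/A,T\}$ expected mistakes (Theorem~\ref{thm:lower}). This recovers their matching lower bound without its coupon-collecting estimates.

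\item Their guarantee for censored feedback holds for exchangeable clean samples (Theorem~\ref{thm:censored}), which answers a question in their conclusion.
\end{itemize}

Their paper has separate theorems for a known clean distribution and for adaptive adversaries. We do not treat those settings.

\subsection{Technical Overview: Leave-One-Out with Unequal Weights}

\paragraph{Shattered subsets as voters.}
Each shattered subset of the history votes for $0$, for $1$, or for abstention, and the learner follows the heaviest of the three groups. A voter that names the wrong label is no longer shattered. A voter that abstains is still shattered, with or without the new point. Since a new point enters with weight $\beta$ and weights grow slowly, the total weight grows by a factor at most $e^{2\beta}$ per round. A mistake removes at least a third of it.

\paragraph{Heavier points are sampled more often.}
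To bound abstentions, draw a shattered subset with probability proportional to its weight. It has at most $d$ elements. The inclusion probabilities are the partial derivatives of a convex function that is symmetric in the clean rounds, so on those rounds they are ordered in the same way as the weights. Hence the lightest of any $m$ clean points is included with probability at most $d/m$.

The vote on the current point does not involve that point's own weight, so the analysis may choose this weight freely. On the $i$th clean round we choose $\lambda=\beta^2i/(2d)$, which is no more than the weight of any clean point in the older half. The current point is then included with probability at most $2d/i$. On an abstention, it is included with probability at least $\lambda/(\lambda+3)$. The ratio of these two numbers is the bound we need.

This replaces the exchange argument of \citet[Proposition~A.4]{blanchard2026tight}, which follows two Gibbs distributions through each transposition, estimates the weight lost, and then double counts pairs of orderings and indices. With the plurality rule, their decomposition of the two branch potentials is not needed either.

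\subsection{Related Work}

\paragraph{Adversarial injections.}
The closest work is \citet{blanchard2026tight}. The shattered subsets, their age-dependent weights, and the potential argument for mistakes that we use are all theirs; our contribution to the upper bound is the decision rule and the abstention analysis. Leave-out shattering statistics were suggested by \citet{goel2023adversarial}. \citet{edelman2026reliable} developed a general framework of leave-out potentials and proved an $\Omega(\sqrt T)$ lower bound for $d=1$. \citet{yu2026distribution} gave sublinear bounds for all VC classes and a tradeoff lower bound for $d=1$. \citet{montasser2026agnostic} handles arbitrary labels and adaptive adversaries, with bounds in terms of bracketing numbers rather than VC dimension.

\paragraph{Voting and symmetry.}
Letting shattered sets vote on whether a label is uncertain, and on its value, goes back to work of \citet{hanneke2012activized} on active learning. Our mistake bound follows the pattern of weighted majority \citep{littlestone1994weighted}. The ordering of the partial derivatives of a symmetric convex function is the classical Schur--Ostrowski condition \citep{ostrowski1952}; we prove the case we need.

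\section{Setup}

Let $\F\subseteq\{0,1\}^{\X}$. A class \emph{shatters} a tuple of $k$ instances if it realizes all $2^k$ labelings of the tuple. The VC dimension $d$ of $\F$ is the largest length of a tuple that $\F$ shatters, and we assume $1\le d<\infty$.

\paragraph{Learning protocol.}
An oblivious adversary fixes in advance, possibly at random, a distribution $\mu$ on $\X$, a target $f^\star\in\F$, a list of \emph{clean} rounds $s_1<\dots<s_N$ in $[T]$, and an \emph{injected} instance for every other round. The clean instances are independent draws from $\mu$. The learner knows only $\F$. On round $t$ it sees $x_t$ and outputs $\widehat y_t\in\{0,1,\bot\}$, where $\bot$ is an abstention. With $y_t:=f^\star(x_t)$, its costs are
\[
 \MisErr:=\sum_{t=1}^T\1\{\widehat y_t=1-y_t\},
 \qquad
 \AbsErr:=\sum_{i=1}^N\1\{\widehat y_{s_i}=\bot\}.
\]

\paragraph{Full vs.\ censored feedback.}
In Section~\ref{sec:full} the learner sees $y_t$ at the end of every round. In Section~\ref{sec:censored} it sees $y_t$ only if $\widehat y_t\ne\bot$.

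\paragraph{Conventions.}
In the upper bounds we condition on the adversary's choices. We then use only that $x_{s_1},\dots,x_{s_N}$ are \emph{exchangeable}, so the bounds also cover an adversarially chosen clean sample presented in uniformly random order. Logarithms are natural, and learners and shattering events are assumed measurable.

\section{The Tradeoff under Full Feedback}
\label{sec:full}

\subsection{A Plurality Vote of Shattered Subsets}

\begin{definition}[Shattered subsets and their weights \citep{blanchard2026tight}]
Let $\K_t$ be the family of sets $U\subseteq[t]$ such that $\F$ realizes every labeling of $(x_1,\dots,x_t)$ that agrees with $(y_1,\dots,y_t)$ outside $U$. For $\beta\in(0,1]$, $u\le t$ and $U\subseteq[t]$, put
\[
 \lambda_{u,t}:=\beta\Bigl(1+(t-u)\frac{\beta}{d}\Bigr),
 \qquad
 w_t(U):=\prod_{u\in U}\lambda_{u,t}.
\]
The weight of a family of sets is the sum of the weights of its members.
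\end{definition}

The target shows that $\varnothing\in\K_t$, and every member of $\K_t$ has at most $d$ elements. Permuting the first $t$ examples permutes the indices in $\K_t$ in the same way.

On round $t$, say that $U\in\K_{t-1}$ \emph{accepts} the label $b$ if $U$ would belong to $\K_t$ were $y_t=b$. The learner can check this as soon as it sees $x_t$. We have
\begin{equation}
 \K_t=\{U\in\K_{t-1}:U\text{ accepts }y_t\}
 \;\cup\;
 \{U\cup\{t\}:U\in\K_{t-1}\text{ accepts both labels}\}.
 \label{eq:recursion}
\end{equation}
Indeed, $U\in\K_t$ implies $U\setminus\{t\}\in\K_{t-1}$, and including $t$ in a set requires exactly that both values of the last label be allowed.

\begin{algorithm}[H]
\caption{Plurality learner with parameter $\beta$, on round $t$}
\label{alg:vote}
\begin{enumerate}[leftmargin=2em,label=\arabic*:,itemsep=0.1em,topsep=0.3em]
\item Observe $x_t$.
\item Each $U\in\K_{t-1}$ votes $\bot$ if it accepts both labels, $1$ if it accepts only $1$, and $0$ otherwise.
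\item Output the option whose voters have the largest weight under $w_t$, with ties broken in a fixed order.
\end{enumerate}
\end{algorithm}

Write $Z_t:=w_t(\K_{t-1})$ for the total weight of the voters. The winning option has weight at least $Z_t/3$.

\begin{theorem}[Upper bound]
\label{thm:upper}
Let $\beta\in(0,1]$. On every realizable sequence, Algorithm~\ref{alg:vote} satisfies
\[
 \MisErr\le\frac{2\beta T}{\log(3/2)}\le5\beta T.
\]
Against every oblivious adversary, it satisfies
\[
 \E[\AbsErr]\le\frac{8d}{\beta}+2d\log\Bigl(1+\frac{\beta T}{d}\Bigr).
\]
\end{theorem}

\citet{blanchard2026tight} state their mistake bound as $2\beta T/(\log(4/3)+2\beta)$ for $\beta\le1/4$. Running Algorithm~\ref{alg:vote} with parameter $\beta/2$ meets that bound, because $2\log(3/2)>\log(4/3)+1/2$, and it meets their abstention bound with universal constant $16$. The choices $\beta=T^{\alpha-1}$ and $\beta=\sqrt{d/T}$ give the following rates.

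\begin{corollary}[Rates]
For each fixed $\alpha\in[0,1)$, one can achieve $\MisErr=O(T^\alpha)$ and $\E[\AbsErr]=O(dT^{1-\alpha})$. For $T\ge d$, one can achieve $\MisErr+\E[\AbsErr]\le15\sqrt{dT}$.
\end{corollary}

\subsection{A Mistake Removes a Third of the Weight}
\label{sec:mistakes}

\begin{proof}[Proof of the mistake bound in Theorem~\ref{thm:upper}]
Let $\Phi_t:=w_t(\K_t)$, so that $\Phi_0=1$ and $\Phi_T\ge1$. In one round each $\lambda_{u,t}$ grows by a factor at most $1+\beta/d$. Voters have at most $d$ elements, so $Z_t\le e^{\beta}\Phi_{t-1}$.

By \eqref{eq:recursion} and $\lambda_{t,t}=\beta$, the potential $\Phi_t$ is at most $1+\beta$ times the weight of the voters that accept $y_t$. That weight is at most $Z_t$. On a mistake it is at most $2Z_t/3$, since no voter for $1-y_t$ accepts $y_t$. Hence $1\le\Phi_T\le e^{2\beta T}(2/3)^{\MisErr}$.
\end{proof}

\subsection{Clean Abstentions from Convexity}
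\label{sec:abstentions}

\begin{lemma}[Leave-one-out with unequal weights]
\label{lem:loo}
Let $\K$ be a random nonempty family of subsets of $[t]$, each of size at most $d$. Fix $\theta\in\mathbb R^t$ and $J\subseteq[t]$ with $t\in J$. Suppose that the law of $\K$ is invariant under permutations of $J$, and that $\theta_u\ge\theta_t$ for all $u\in J$. Given $\K$, draw $U\in\K$ with probability proportional to $\prod_{u\in U}e^{\theta_u}$. Then
\[
 \Pp(t\in U)\le\frac d{|J|},
\]
where the probability is over both $\K$ and $U$.
\end{lemma}

\begin{proof}
The function
\[
 G(\theta):=\E\log\sum_{I\in\K}\exp\Bigl(\sum_{u\in I}\theta_u\Bigr)
\]
is a finite average of log-sum-exp functions. It is therefore smooth and convex, and $\partial_uG(\theta)=\Pp(u\in U)$. Fix $u\in J\setminus\{t\}$, and let $g(s)$ be the value of $G$ after $\theta_t$ is raised by $s$ and $\theta_u$ is lowered by $s$. Since $G$ is symmetric in these two coordinates, the convex function $g$ is symmetric about $(\theta_u-\theta_t)/2\ge0$, and so is minimized there. Thus
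\[
 \Pp(t\in U)-\Pp(u\in U)=g'(0)\le0.
\]
Summing over $J$ gives $|J|\,\Pp(t\in U)\le\E|U|\le d$.
\end{proof}

\begin{proposition}[Abstention probability]
\label{prop:abstain}
On the $i$th clean round,
\[
 \Pp(\widehat y_{s_i}=\bot)\le\frac{2d}{i}+12\Bigl(\frac d{\beta i}\Bigr)^2.
\]
\end{proposition}

\begin{proof}
Put $t:=s_i$, $\lambda:=\beta^2i/(2d)$ and $J:=\{s_j:j\le i/2\}\cup\{t\}$. Give each $u<t$ its weight $e^{\theta_u}:=\lambda_{u,t}$, and give $t$ the weight $e^{\theta_t}:=\lambda$. Every $u\in J\setminus\{t\}$ has $t-u\ge i/2$, and hence weight at least $\lambda$. The rounds in $J$ are clean, so permuting them preserves the law of $\K_t$. Draw $U\in\K_t$ as in Lemma~\ref{lem:loo}. Since $|J|\ge i/2$, we get $\Pp(t\in U)\le2d/i$.

Now consider any data on which the learner abstains at time $t$. By \eqref{eq:recursion}, the members of $\K_t$ that contain $t$ have weight at least $\lambda Z_t/3$, and the others have weight at most $Z_t$. Given such data, $t\in U$ with probability at least $\lambda/(\lambda+3)$. Therefore
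\[
 \Pp(\widehat y_t=\bot)\le\frac{2d}{i}\Bigl(1+\frac3\lambda\Bigr)
 =\frac{2d}{i}+12\Bigl(\frac d{\beta i}\Bigr)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the abstention bound in Theorem~\ref{thm:upper}]
Let $n:=\lceil3d/\beta\rceil\le4d/\beta$. Charge one for each of the first $n$ clean rounds and apply Proposition~\ref{prop:abstain} to the rest:
\[
 \E[\AbsErr]\le n+\frac{12d^2}{\beta^2n}+2d\log\Bigl(1+\frac Tn\Bigr)
 \le\frac{8d}\beta+2d\log\Bigl(1+\frac{\beta T}d\Bigr).\qedhere
\]
\end{proof}

\begin{remark}[The original decision rule]
\label{rem:original}
The same proof covers Algorithm~2 of \citet{blanchard2026tight}, where $\beta\le1/4$. Let $P_b$ be the value that $\Phi_t$ would take were $y_t=b$. That algorithm abstains if $\min_bP_b>\frac34\Phi_{t-1}$, and otherwise predicts a label maximizing $P_b$. Thus $1\le(3/4)^{\MisErr}e^{2\beta(T-\MisErr)}$, which is their mistake bound. If it abstains and the voters for $\bot$ have weight $B$, then \eqref{eq:recursion} gives
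\[
 \tfrac32e^{-\beta}Z_t\le\tfrac32\Phi_{t-1}<P_0+P_1\le Z_t+(1+2\beta)B.
\]
So $B\ge Z_t/10$, as they observe. The proof of Proposition~\ref{prop:abstain} now applies with $10$ in place of $3$, which changes only the constant $12$ to $40$.
\end{remark}

\subsection{The Matching Lower Bound}

\begin{theorem}[Lower bound]
\label{thm:lower}
For every $d\ge1$ there is a class of VC dimension $d$ with the following property. For all integers $1\le A\le T/4$ and every full-feedback learner, possibly randomized, some oblivious adversary forces
\[
 \E[\AbsErr]>A
 \qquad\text{or}\qquad
 \E[\MisErr]\ge\frac1{64}\min\Bigl\{\frac{dT}A,\,T\Bigr\}.
\]
In particular, if $T\ge16d$, then $A=\lfloor\sqrt{dT}\rfloor$ gives $\E[\MisErr+\AbsErr]\ge\sqrt{dT}/64$.
\end{theorem}

We use the tree class and hidden clean block of \citet{edelman2026reliable}, in several copies as in \citet[Theorem~4.2]{blanchard2026tight}. Our change is to give each node a continuum of children and to put an atom on the positive child. Negative examples then reveal nothing about that child, and no repetitions need to be counted.

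\begin{proof}
\emph{The class.} An instance is a pair $(r,z)$, where $r\in[d]$ and $z$ is a nonempty finite sequence in $[0,1]$. A hypothesis consists of $d$ infinite sequences $v^1,\dots,v^d$, and it labels $(r,z)$ by $1$ exactly when $z$ is a prefix of $v^r$. Two instances with the same $r$ are never shattered: either they cannot both be positive, or the longer one being positive forces the shorter one to be. The $d$ instances $(r,(0))$ are shattered, so the VC dimension is $d$.

\emph{The adversary.} Put $p:=\frac18\min\{d/A,1\}$ and $L:=\lfloor T/(4A)\rfloor\ge T/(8A)$. Draw all coordinates of the target independently and uniformly from $[0,1]$. Form $L$ blocks of $4A$ rounds, and inject a fixed instance on any rounds left at the end. For each round $t$ of block $j$, independently draw a uniform $r_t\in[d]$, a uniform $z_t\in[0,1]$, and $\xi_t\sim\operatorname{Bernoulli}(p)$. Writing $r=r_t$, set
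\[
 x_t:=\begin{cases}
 (r,(v^r_1,\dots,v^r_{j-1},v^r_j))&\text{if }\xi_t=1,\\
 (r,(v^r_1,\dots,v^r_{j-1},z_t))&\text{if }\xi_t=0.
 \end{cases}
\]
Then $y_t=\xi_t$ almost surely. Given the target, the blocks are independent and each is i.i.d. Declare one uniformly chosen block clean and the others injected. This defines a mixture of oblivious adversaries.

Suppose that none of them forces $\E[\AbsErr]>A$. The choice of the clean block is independent of everything the learner sees, so the expected number of abstentions in all $L$ blocks is at most $LA$.

\emph{The mistakes.} Call round $t$ of block $j$ \emph{uncertain} if no earlier round $s$ of that block has $r_s=r_t$ and $\xi_s=1$. By a union bound, this has probability at least $1-4Ap/d\ge1/2$. Condition on values of $(r_s,\xi_s)_{s<t}$ and $r_t=r$ that make round $t$ uncertain. The history and the first $j-1$ coordinates of $v^r$ are then independent of $(v^r_j,z_t,\xi_t)$, and the last coordinate of $x_t$ is uniform for either value of $\xi_t$. So $y_t$ is a $\operatorname{Bernoulli}(p)$ variable independent of the history and $x_t$, and any prediction errs with probability at least $p$. In expectation at least $2LA$ rounds are uncertain, and hence
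\[
 \E[\MisErr]\ge p\,(2LA-LA)\ge\frac{pT}8=\frac1{64}\min\Bigl\{\frac{dT}A,\,T\Bigr\}.
\]
Some adversary in the mixture forces at least this many expected mistakes.
\end{proof}

\section{Extension to Censored Feedback}
\label{sec:censored}

The full-feedback tradeoff is now proved. This section shows that the plurality rule also gives the censored guarantee of \citet[Theorem~5.1]{blanchard2026tight}. We follow their plan: store labels only after mistakes, restart from time to time, and take a union bound over version spaces. We restart after a fixed number of mistakes, and we condition on the unordered sample, which removes the need for independence.

\paragraph{The learner.}
The learner now knows $T$. It keeps a version space $V$, initially $\F$. Write $V^{x\to b}:=\{f\in V:f(x)=b\}$, and let $\K_t(V)$ be the family of $U\subseteq[t]$ such that $V$ shatters $x_U:=(x_u)_{u\in U}$. On round $t$ it runs Algorithm~\ref{alg:vote} with voters $\K_{t-1}(V)$, where $U$ accepts $b$ if $V^{x_t\to b}$ shatters $x_U$. After a mistake it sets $V\gets V^{x_t\to y_t}$. After every $k$th mistake it resets $V\gets\F$, where $k:=\lceil10d\log(T+1)\rceil$. It never needs a label after abstaining.

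\begin{theorem}[Censored feedback]
\label{thm:censored}
Let $\beta\in(0,1]$. This learner satisfies $\MisErr\le4\beta T/\log(3/2)$ on every realizable sequence. For a universal constant $C$, and against every oblivious adversary with exchangeable clean samples,
\[
 \E[\AbsErr]\le C\Bigl(\frac d\beta+d\log^3(2T)\Bigr).
\]
\end{theorem}

We use one standard fact. A continuous convex function of a sample sum has no larger mean under sampling without replacement than under sampling with replacement \citep[Theorem~4]{hoeffding1963}. So if $X$ counts how many of $n$ draws without replacement fall in a set of density $p$, then $\E e^{sX}\le\exp(np(e^s-1))$. Markov's inequality with $s=\pm1$ gives
\begin{equation}
 \Pp(X>2np+\Gamma)\le e^{-\Gamma},
 \qquad
 \Pp(X<np/2-\Gamma)\le e^{-\Gamma}.
 \label{eq:tails}
\end{equation}

\begin{proof}
\emph{Mistakes.} Every member of $\K_t(V)$ is $U$ or $U\cup\{t\}$ for some $U\in\K_{t-1}(V)$. Apart from resets, the argument of Section~\ref{sec:mistakes} therefore shows that $w_t(\K_t(V))$ is multiplied by at most $e^{2\beta}$ per round, and by at most $\frac23e^{2\beta}$ on a mistake. Since $f^\star\in V$ and $\lambda_{u,t}\le T$, this potential lies in $[1,(T+1)^{2d}]$. A reset thus multiplies it by at most $(T+1)^{2d}\le(3/2)^{k/2}$. There are at most $\MisErr/k$ resets, so $1\le e^{2\beta T}(2/3)^{\MisErr/2}$.

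\emph{Abstentions.} Condition also on the multiset of clean instances, whose order is then uniformly random. A voter $U$ votes $\bot$ exactly when $x_t$ lies in
\[
 D_U:=\{x:V\text{ shatters }(x_U,x)\}.
\]
The class $V$ is determined by the true labels of at most $k$ of the $T$ instances, and $x_U$ consists of at most $d$ of them. Hence $D_U$ always lies in a family $\mathcal D$ of at most $(T+1)^{k+d}$ sets that does not depend on the order. Put $\Gamma:=\log(2T|\mathcal D|)=O(d\log^2(2T))$.

Fix $2\le i\le N$, and put $t:=s_i$ and $m:=\lfloor i/2\rfloor\ge i/3$. Let $a(D)$ be the fraction of $x_{s_1},\dots,x_{s_m}$ in $D$, and $b(D)$ the fraction of $x_{s_i},\dots,x_{s_N}$ in $D$. Both are determined by the past, and $b(D)=\Pp(x_t\in D\mid\text{past})$. Use \eqref{eq:tails} to compare each with the fraction of all clean instances in $D$. With probability at least $1-1/T$,
\begin{equation}
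 b(D)\le4a(D)+\frac{4\Gamma}m+\frac{\Gamma}{N-i+1}
 \qquad\text{for all }D\in\mathcal D.
 \label{eq:transfer}
\end{equation}

Given the past, draw a voter $U$ with probability proportional to $w_t(U)$. An abstention needs a third of the vote, so $\Pp(\widehat y_t=\bot\mid\text{past})\le3\,\E_U\,b(D_U)$. Also, each voter $U'$ arises in exactly $|U'|$ ways by adding one index to another voter. Therefore
\[
 \frac{\beta^2i}{2d}\,m\,\E_U\,a(D_U)
 \le\E_U\sum_{u<t}\lambda_{u,t}\1\{x_u\in D_U\}
 =\E_U|U|\le d.
\]
Together with \eqref{eq:transfer}, this yields
\[
 \Pp(\widehat y_{s_i}=\bot)\le72\Bigl(\frac d{\beta i}\Bigr)^2+\frac{36\Gamma}i+\frac{3\Gamma}{N-i+1}+\frac1T.
\]
Charging one for each of the first $\lceil d/\beta\rceil$ clean rounds and summing over the rest gives $O(d/\beta+\Gamma\log(2T))$.
\end{proof}

\section{Conclusion}

The tight upper bound follows from the recursion \eqref{eq:recursion} and a leave-one-out inequality that allows unequal weights. Our arguments leave two questions unanswered.

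\paragraph{The additive terms.}
The term $d\log(1+\beta T/d)$ in Theorem~\ref{thm:upper} matters only when $\beta\gtrsim1/\log T$, and Theorem~\ref{thm:lower} does not account for it. Is it necessary? Can the additive term under censored feedback be reduced to match it?

\paragraph{Adaptive adversaries.}
Lemma~\ref{lem:loo} needs the law of the history to be symmetric in the clean rounds, which can fail when injections depend on earlier clean draws. It therefore does not settle the question of \citet{yu2026distribution}, whether every VC class can be learned against an adaptive adversary.

\end{document}
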